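# Matching the Bayes Risk under an Arbitrary Unknown Prior in the Repeated Infinite-armed Bernoulli Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker plays $M$ sessions of $n$ trials each. Every session has its own infinite supply of Bernoulli arms, whose parameters are drawn independently from one unknown distribution $F$. Let $V_n(F)$ be the least expected number of failures in a session when $F$ is known. We construct a strategy, depending only on $n$ and $M$, whose expected number of failures per session is at most
$$V_n(F)+C\,(1+V_n(F))\,M^{-1/2}\log^{13}(3nM)$$
for every $F$, $n$ and $M$, where $C$ is an absolute constant. For large $n$ and $M\le n$, we show that this rate is minimax up to the logarithmic factor. The main tool is a stability inequality for Bayes strategies, in which the first-order effect of a prediction error on an arm decreases with the number of failures that the arm has produced. The strategy is not claimed to be computationally efficient.

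*Keywords:* Bandit problem, Bernoulli arms, empirical Bayes, Bayes risk, minimax rate

## 1. Introduction

The setting of this paper is as follows. A *session* consists of $n$ trials on an infinite collection of Bernoulli arms. The failure probabilities $q_1,q_2,\dots$ of the arms are unobserved and are independent draws from a distribution $F$ on $[0,1]$. At each trial one arm is chosen, either a new one or one used earlier in the session, and its outcome is observed. The *Bayes risk* $V_n(F)$ is the minimal expected number of failures in a session when $F$ is known. We suppose that $F$ is unknown and that $M$ sessions are played in succession, each with new arms drawn from the same $F$. The expected total number of failures of a strategy is denoted by $L(F)$.

Every strategy has $L(F)\ge MV_n(F)$, and the question is how quickly the ratio of the two sides can approach one. This is the empirical Bayes problem of Robbins (1956) with a bandit as the component problem. It presents three difficulties. The Bayes strategy has no known explicit form. It depends on $n$ moments of $F$, while we want to use far fewer than $n$ sessions. Finally, the data about $F$ are collected by the strategy itself, so an arm that is abandoned early reveals little about what was missed.

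Repetition is natural in the routing application of Hung (2012), where arms are links and failures are lost packets. A router serves many connections. The good links change from one connection to the next, but the distribution of link quality may persist.

The infinite-armed problem goes back to Herschkorn et al. (1996) and Berry et al. (1997). For known priors with a power-law tail at $q=0$, the first-order asymptotics of $V_n(F)$ were found by Bonald and Proutière (2013) and extended by Chan and Hu (2018). The latter also proposed a rule that does not use $F$. Its idealized version exceeds the Bayes risk by a constant factor, about $1.10$ for the uniform prior. See Pilliat (2025) for further adaptive algorithms. Hung (2012) allowed an arbitrary unknown $F$. He estimated it in a learning stage, used the estimate to tune a success-run strategy, and showed that the failure rate tends to its best possible limit. That criterion asks for an excess of $o(n)$ failures for each fixed $F$, which can be much larger than $V_n(F)$ itself.

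Learning a prior across sessions has mostly been studied for parametric families. For $K$ Gaussian arms, Kveton et al. (2021) obtained a learning cost of order $Kn^2\sqrt M$ relative to Thompson sampling with the true prior, and Basu et al. (2021) gave improved Bayes regret bounds. Simchowitz et al. (2021) showed that an error $\varepsilon$ in total variation changes the reward of Thompson sampling by at most $2n^2\varepsilon$. An arbitrary $F$, however, cannot be estimated in total variation. Adusumilli et al. (2026) treat nonparametric priors with adaptively collected data, for the purpose of estimating means.

Our main result (Theorem 2) is a strategy for which
$$L(F)\le MV_n(F)+C\sqrt M\,(1+V_n(F))\log^{13}(3nM)\qquad\text{for all }F,\ n,\ M. \tag{1}$$
Thus a number of sessions polylogarithmic in $n$ brings $L(F)/(MV_n(F))$ close to one, simultaneously for all priors with $V_n(F)\ge1$. We know of no earlier guarantee of this kind against the exact Bayes strategy.

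Section 2 proves the stability inequality on which (1) rests. Section 3 constructs the strategy, proves (1), and gives an additive version for finitely many arms. Section 4 shows that the order $\sqrt M\,(1+V_n(F))$ is necessary for large $n$ and $M\le n$, and bounds the cost of a separate learning stage. Section 5 contains concluding remarks.

## 2. Bayes Strategies for Misspecified Priors

### 2.1. Preliminaries

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Put
$$N=3nM,\quad \ell=\log N,\quad \rho_k=\sqrt{\ell/k},\quad k_j=2^j\lceil200\ell\rceil,\quad J=\lceil\log_2M\rceil,\quad T=k_J .$$
We call $k_0,\dots,k_J$ the *levels*. Note that $\rho_T\le M^{-1/2}$, $T\le C\ell M$ and $J+1\le C\ell$. Unused arms are interchangeable, so we always open them in a fixed order.

A prior $G$ is *regular* if it dominates $N^{-2}$ times Lebesgue measure on $[0,1]$. This restriction will be removed in Theorem 2. An arm with $s$ successes and $f$ failures is in *state* $x=(s,f)$, and we write $t=s+f$ and $\hat q(x)=f/t$. Let $\nu_{G,x}$ be the posterior distribution of its failure probability, and let $q_G(x)$ be the posterior mean. With $\mathrm{kl}$ denoting the Bernoulli Kullback–Leibler divergence, put $\Lambda_x(q)=t\,\mathrm{kl}(\hat q(x),q)$.

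The first lemma is a posterior concentration bound in the spirit of Diaconis and Freedman (1990).

**Lemma 1.** *Let $G$ be regular and $t\le n$.*

*(a) $N^{-4}\le q_G(x)\le1-N^{-4}$.*

*(b) If $t\ge1$, then $\int e^{\Lambda_x}\,d\nu_{G,x}\le N^3$.*

*(c) If $f\ge k_0$, then $\nu_{G,x}\{|\log(q/\hat q(x))|>10\rho_f\}\le N^{-10}$ and $|\log(q_G(x)/\hat q(x))|\le11\rho_f$.*

*Proof.* Let $\mu(s,f)=\int(1-q)^sq^f\,dG$. Regularity gives
$$\frac{N^{-2}}{t+1}\le\binom tf\mu(s,f)\le1 .$$
Hence $q_G(x)=\mu(s,f+1)/\mu(s,f)\ge N^{-2}/((t+1)(t+2))\ge N^{-4}$. The same argument applies to $1-q_G(x)$, which proves (a). The integral in (b) is at most $(1-\hat q)^s\hat q^f/\mu(s,f)\le(t+1)N^2$.

By (b), $\Lambda_x\le13\ell$ with posterior probability at least $1-N^{-10}$. Since $\Lambda_x(q)\ge f(\sqrt{q/\hat q}-1)^2$ and $f\ge200\ell$, this implies $|\log(q/\hat q)|\le10\rho_f$. Taking the mean, and using $\hat q\ge1/N$ and $\rho_f\ge N^{-1/2}$, gives the last claim. ∎

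For $a,b\in[N^{-4},1-N^{-4}]$, let $h^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. We shall use
$$h^2\le\mathrm{kl}(b,a)\le C\ell h^2,\qquad |a-b|\le2h\sqrt a+h^2,\qquad|a-b|\le3h\sqrt{b(1-b)}+h^2 . \tag{2}$$
The first pair follows from
$$(\sqrt y-1)^2\le y\log y-y+1\le C(1+\log_+y)(\sqrt y-1)^2 .$$
The others follow by factoring $a-b$, or $(1-a)-(1-b)$, as a difference of squares.

### 2.2. Censored Strategies

The *$k$-censored state* $x^k$ of an arm counts its outcomes up to and including its $k$th failure. After that failure the arm is *frozen*: it may still be used, but its outcomes are not recorded. The *$k$-censored history* lists the arms chosen and the outcomes recorded.

Suppose that the arms are drawn from $G$ and that decisions depend only on this history. Given the history, the $q_i$ are then independent, with the posteriors of their censored states. In particular, an arm in censored state $x$ fails with conditional probability $q_G(x)$, whether or not it is frozen.

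• **The $k$-censored Bayes strategy for $G$:** For a horizon $r\le n$, this strategy minimizes the expected number of failures under $G$ among the strategies that use only the $k$-censored history. We take a deterministic one, obtained by backward induction.

Let $V_r^k(G)$ be its risk, and let $W^k(H)$ be the minimal expected number of future failures after a history $H$. If $k\le T$, a $T$-censored history determines the $k$-censored one, so $W^k$ is also defined on $T$-censored histories. Since one may always continue with new arms only,
$$0\le W^k(H)\le V_n^k(G). \tag{3}$$

A $T$-censored history is *$\lambda$-typical* if
$$|\log(\hat q(x^T)/\hat q(x^k))|\le\lambda\rho_k$$
for every level $k$ and every arm with at least $k$ recorded failures. One more outcome changes $\log\hat q$ of such an arm by at most $1/k\le\rho_k$. Hence every one-step extension of a 20-typical history is 21-typical.

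**Lemma 2.** *Let $G$ be regular, let $v=1+V_n(G)$, and let $k$ be a level.*

*(a) $V_n^k(G)\le V_n(G)+C\rho_kv$. In particular, $0\le W^k\le Cv$.*

*(b) If $H$ is 21-typical, then $|W^T(H)-W^k(H)|\le C\rho_kv$.*

*Proof.* Fix a 21-typical $H$ and work under $G$, conditionally on $H$. At most $n$ arms are involved. Extend the recorded outcomes of each arm to a sequence of length $n$. If the sequence of arm $i$ contains $k$ failures, let $y_i$ be the value of $q_G$ at its $k$th failure. Then
$$P\{y_i\text{ is defined and }|\log(q_i/y_i)|>C\rho_k\}\le N^{-10}. \tag{4}$$
If the arm has fewer than $k$ failures in $H$, this is Lemma 1(c), applied conditionally on its outcomes up to the $k$th failure. Otherwise it follows from typicality and Lemma 1(c) at the states $x^T$ and $x^k$.

Consider any continuation $\pi$ that uses the $T$-censored history. Let $c^T(\pi)$ and $c^k(\pi)$ be its expected future costs when a trial is charged $q_G(x^T)$ and $q_G(x^k)$, respectively. The two charges agree on an arm with fewer than $k$ failures. On any other arm $i$, the first charge is the conditional expectation of $q_i$ and the second is $y_i$. By (4) and a union bound,
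$$c^T(\pi)\le e^{C\rho_k}c^k(\pi)+N^{-8},\qquad c^k(\pi)\le e^{C\rho_k}c^T(\pi)+N^{-8}. \tag{5}$$

The minimum of $c^T$ is $W^T(H)$. The minimum of $c^k$ is $W^k(H)$. Indeed, given the $T$-censored history, the charges $q_G(x^k)$ and the transition laws of the $k$-censored states depend only on those states, so backward induction gives the same values.

The same argument applies to the empty history with no censoring in place of $T$-censoring. Since $N^{-8}\le\rho_k\le1$, it gives (a). Part (b) follows from (5) and (a). ∎

We now run the $T$-censored Bayes strategy for $G$, with horizon $r\le n$, on new arms drawn from a different prior $F$. Let $\sigma\le r$ be a stopping time of the $T$-censored history. Let $x_u=(s_u,f_u)$ be the censored state of the arm chosen at trial $u$, just before that trial. Put
$$a_u=q_G(x_u),\qquad b_u=q_F(x_u),\qquad\kappa_u=\mathrm{kl}(b_u,a_u)\,1\{f_u<T\},$$
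$$I=E_F\sum_{u\le\sigma}\kappa_u,\qquad I_*=E_F\sum_{u\le\sigma}\frac{\kappa_u}{1+f_u}.$$
By the chain rule, $I$ is the Kullback–Leibler divergence between the laws of the stopped history under $F$ and under $G$. The point of the next theorem is that only the smaller quantity $I_*$ appears under the square root.

**Theorem 1.** *Let $F$ and $G$ be regular and let $v=1+V_n(G)$. The expected number of failures in the first $\sigma$ trials is at most*
$$V_n(G)+Cv\left(M^{-1/2}+\ell\sqrt{I_*}+\ell^2I\right).$$

*Proof.* Expectations are under $F$ unless stated otherwise, and sums are over $u\le\sigma$. The quantity to be bounded is $E\sum b_u$.

*Step 1: reduction to typical histories.* Generate in advance the first $n$ outcomes of the first $n$ arms. Apply Lemma 1(c), with prior $F$, to every initial segment of every arm. Outside an event of probability $n^2N^{-10}$, all histories that occur are then 20-typical.

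We may therefore also stop as soon as the history ceases to be 20-typical. This changes the expected number of failures by at most $N^{-7}$ and does not increase $I$ or $I_*$. From now on, for $u\le\sigma$, the history $H_{u-1}$ is 20-typical and its extensions are 21-typical.

Put
$$A=E\sum a_u,\qquad\Gamma=1+I+A/v,\qquad W_u=W^T(H_u).$$
Let $D_u$ be the value of $W_u$ after a failure at trial $u$ minus its value after a success. On a frozen arm $D_u=0$. The Bellman equation gives
$$E(W_u\mid H_{u-1})=W_{u-1}-a_u+(b_u-a_u)D_u.$$
Summing, and using $W_\sigma\ge0$ and Lemma 2(a), we obtain
$$A\le V_n(G)+CvM^{-1/2}+E\sum|b_u-a_u|\,|D_u| . \tag{6}$$

*Step 2: a variance bound.* Let $Y$ be a function of the history with $0\le Y\le z$ on 21-typical histories. Suppose that, for some $\varepsilon\ge0$,
$$E_G(Y_u\mid H_{u-1})\ge Y_{u-1}-\varepsilon a_u\qquad(u\le\sigma).$$
Define $D_u^Y$ in the same way as $D_u$. The conditional variance of $Y_u$ under $F$ is $\omega_u=b_u(1-b_u)(D^Y_u)^2$. By (2),
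$$|b_u-a_u|\,|D_u^Y|\le3\sqrt{\kappa_u\omega_u}+z\kappa_u . \tag{7}$$
The conditional drift of $Y$ under $F$ is thus at least $-\varepsilon a_u-3\sqrt{\kappa_u\omega_u}-z\kappa_u$. Hence
$$\begin{aligned}E(Y_u^2\mid H_{u-1})-Y_{u-1}^2&\ge\omega_u-2z\left(\varepsilon a_u+3\sqrt{\kappa_u\omega_u}+z\kappa_u\right)\\&\ge\tfrac12\omega_u-2z\varepsilon a_u-20z^2\kappa_u .\end{aligned}$$
Summing up to $\sigma$ gives
$$E\sum\omega_u\le C\{z^2(1+I)+z\varepsilon A\}. \tag{8}$$

*Step 3: one level at a time.* Let $I_k=E\sum\kappa_u1\{f_u<k\}$, so that $I_k\le\Gamma$. For a level $k<T$, take
$$Y=z/2+W^k-W^T,\qquad z=C\rho_kv .$$
By Lemma 2(b), $0\le Y\le z$ on 21-typical histories.

Under $G$, the drift of $W^T$ equals $-a_u$. By the Bellman inequality, the drift of $W^k$ is at least $-q_G(x^k)$, where $x^k$ is the $k$-censored state of the chosen arm. If $f_u<k$, then $q_G(x^k)=a_u$. Otherwise $q_G(x^k)\le(1+C\rho_k)a_u$, by typicality and Lemma 1(c). So (8) applies with $\varepsilon=C\rho_k$ and gives
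$$E\sum\omega_u\le C\rho_k^2v^2\Gamma.$$

When $f_u\ge k$, the outcome of trial $u$ has no effect on $W^k$, so $|D_u^Y|=|D_u|$. By (7) and the Cauchy–Schwarz inequality,
$$E\sum|b_u-a_u|\,|D_u|\,1\{k\le f_u<2k\}\le Cv\sqrt{\ell\,\Gamma I_{2k}/k}.$$
For the trials with $f_u<k_0$, take $Y=z-W^T$ with $z=Cv$ and $\varepsilon=0$. Their contribution is at most $Cv\sqrt{\Gamma I_{k_0}}\le Cv\sqrt{\ell\,\Gamma I_{k_0}/k_0}$.

There are at most $C\ell$ levels, and $\sum_jI_{k_j}/k_j\le2I_*$. Another application of the Cauchy–Schwarz inequality turns (6) into
$$A\le V_n(G)+CvM^{-1/2}+C\ell v\sqrt{\Gamma I_*}. \tag{9}$$
This implies $\Gamma\le C+I+C\ell\sqrt{\Gamma I_*}$. Since $I_*\le I$, we conclude that
$$\Gamma\le C(1+\ell^2I),\qquad\ell\sqrt{\Gamma I_*}\le C(\ell\sqrt{I_*}+\ell^2I). \tag{10}$$

*Step 4: from predicted to actual failures.* It remains to bound $E\sum(b_u-a_u)$. Let $w=Cv\ge1$ be an upper bound for $W^T$. Let $X_u$ be the number of recorded failures in the first $u$ trials, and put $X_*=3w\ell$. We split the trials into three groups.

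On frozen arms, Lemma 1(c) for $F$ and for $G$ gives $b_u-a_u\le C\rho_Ta_u$. These trials contribute at most $Cv\Gamma M^{-1/2}$.

On unfrozen arms with $X_{u-1}\le X_*$ we have $f_u\le X_*$. By (2), these trials contribute at most
$$2\sqrt{(1+X_*)AI_*}+I\le Cv\sqrt{\ell\,\Gamma I_*}+I .$$

The remaining trials contribute at most $E(X_\sigma-X_*)_+$. To bound this, let $\lambda=1/(2w)$ and
$$R_u=(1+\lambda)^{X_u-X_*}(1+W_u/w).$$
This process is a supermartingale under $G$, because
$$E_G\{(1+\lambda)^{X_u-X_{u-1}}(w+W_u)\mid H_{u-1}\}\le w+W_{u-1}-a_u+2w\lambda a_u=w+W_{u-1} .$$
Since $\log(1+\lambda)\ge1/(3w)$, we have $R_0\le2/N$. The entropy inequality $E_F\,g\le I+\log E_G\,e^g$, for functions $g$ of the stopped history, now gives
$$\frac{E(X_\sigma-X_*)_+}{3w}\le E\log(1+R_\sigma)\le I+\frac2N .$$
Adding the three contributions to (9) and using (10) completes the proof. ∎

**Remark 1:** Bounding accumulated variance by the range of a value function is familiar in reinforcement learning (Azar et al., 2017). The additional step here is to apply the bound to $W^k-W^T$. This difference has small range, yet it carries all the fluctuation caused by arms that have already failed $k$ times.

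## 3. A Strategy for Unknown Priors

### 3.1. Estimating the Predictive Probabilities

From now on all outcomes are censored at level $T$, and a trial on an unfrozen arm is called *recorded*. The state at a recorded trial satisfies $s+f<n$ and $f<T$.

We partition these states into *cells*. The state $(0,0)$ is a cell by itself. For every other state, put
$$\delta=\frac1{8000\ell},\qquad i=\lfloor\delta^{-1}\log t\rfloor,\qquad\theta=\arcsin\sqrt{f/t}.$$
Two states lie in the same cell if they have the same $i$, the same value of $\lfloor e^{i\delta/2}\theta/\delta\rfloor$, and the same type. The three types are $f=0$, $s=0$ and $sf>0$. Since $i\le C\ell^2$ and $e^{i\delta/2}\theta\le\sqrt t\,\theta\le2\sqrt f$,
$$\text{the states with }f<k\text{ meet at most }C\ell^3\sqrt k\text{ cells}\qquad(k\ge1). \tag{11}$$

Write $\psi_G(x,1)=\sqrt{q_G(x)}$ and $\psi_G(x,0)=\sqrt{1-q_G(x)}$, where outcome 1 is a failure. Polynomial approximation is a standard device for mixture likelihoods (Ghosal and van der Vaart, 2001). We need a local version for their ratios.

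**Lemma 3.** *For each cell $B$ there is a linear space $\Phi_B$ of functions on $B\times\{0,1\}$, of dimension at most $C\ell^2$, such that for every regular $G$ the function $\psi_G$ is within $N^{-4}$ of $\Phi_B$ in the supremum norm.*

*Proof.* The cell $\{(0,0)\}$ is trivial. Otherwise fix $x=(s,f)\in B$, and put $\tau=\sqrt{sf/t}$ and $\Lambda=\Lambda_x$. Every $x'\in B$ can be written as
$$x'=(1+w_1)x+w_2\tau(-1,1),\qquad|w_1|,|w_2|\le20\delta, \tag{12}$$
with $w_2=0$ if $sf=0$. To see this, note first that $w_1=t'/t-1$ and $|\log(t'/t)|\le\delta$. If $sf>0$, then $\tau\ge1/\sqrt2$, $|\theta'-\theta|\le2\delta/\sqrt t$ and $\sin2\theta=2\tau/\sqrt t$. Therefore
$$|w_2|\tau=t'|\sin^2\theta'-\sin^2\theta|\le2t\left(|\theta'-\theta|\sin2\theta+|\theta'-\theta|^2\right)\le8\delta\tau+8\delta^2 .$$

Up to a factor not depending on $q$, the likelihood at $x'$ is the likelihood at $x$ times $e^{\xi_w(q)}$, where
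$$\xi_w(q)=-w_1\Lambda(q)+w_2\tau\zeta,\qquad\zeta=\operatorname{logit}q-\operatorname{logit}\hat q(x).$$
The second term is omitted if $sf=0$. If $sf>0$, regard $\Lambda$ as a function of $\zeta$. It vanishes with its derivative at 0, and its second derivative is $tq(1-q)\ge\tau^2e^{-|\zeta|}$. Hence $\Lambda\ge\tau^2\min(\zeta^2,|\zeta|)/3$, which gives $\tau|\zeta|\le5(1+\Lambda)$. In all cases, and also for complex $w$,
$$|\xi_w|\le6\|w\|_\infty(1+\Lambda).$$

Let $\nu=\nu_{G,x}$, and let $\nu_y$ be the posterior after one more outcome $y$. Define
$$g(w)=\int e^{\xi_w}d\nu,\qquad g_y(w)=\int e^{\xi_w}d\nu_y.$$
By Lemma 1(a), $\nu_y\le N^4\nu$. By Lemma 1(b), $e^{1+\Lambda}$ therefore has integral at most $N^8$ under each of $\nu,\nu_0,\nu_1$. On the polydisc $\|w\|_\infty\le1/(200\ell)$, Jensen's inequality bounds the integrals of $e^{|\xi_w|}$ by $e^{0.24}<3/2$. So $g,g_0,g_1$ are analytic there and stay within $1/2$ of 1. Consequently
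$$\psi_G(x',y)=\psi_G(x,y)\sqrt{g_y(w)}\big/\sqrt{g(w)}$$
extends to an analytic function of $w$ that is bounded by 2 on this polydisc.

The points (12) lie in the polydisc of half the radius. By Cauchy's estimates, the Taylor term in $w_1^aw_2^b$ has modulus at most $2^{1-a-b}$ there. Keeping the terms with $a,b\le C\ell$ leaves an error of at most $N^{-4}$. The map $x'\mapsto w$ does not depend on $G$, so these polynomials, for $y=0$ and $y=1$, give the required space. ∎

At a given time, let $(x_u,y_u)$ range over all recorded trials so far, in all sessions, whose state lies in $B$. Let $\hat G_B$ maximize $\prod_u\psi_G(x_u,y_u)$ over regular priors. Define
$$\|\phi\|_B^2=\sum_u\{\phi(x_u,0)^2+\phi(x_u,1)^2\},\qquad\operatorname{dist}(G)=\max_B\|\psi_G-\psi_{\hat G_B}\|_B .$$
All extrema over priors in this section are attained, by weak compactness and continuity.

The next lemma uses the standard Hellinger analysis of maximum likelihood (see Zhang, 2006).

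**Lemma 4.** *There is an absolute constant $C_0\ge1$ for which the following holds with $\beta=C_0\ell^{3/2}$. If $F$ is regular and decisions depend only on recorded outcomes, then the event*
$$\mathcal E=\{\operatorname{dist}(F)\le\beta\text{ at all times}\}$$
*has probability at least $1-N^{-2}$.*

*Proof.* By Lemma 3 and the volume bound for covering a finite-dimensional ball, each cell has a net of at most $e^{C\ell^3}$ regular priors whose functions $\psi$ approximate every $\psi_G$ on that cell within $4N^{-4}$.

Given the recorded past, a recorded outcome $y_u$ has law $\psi_F(x_u,\cdot)^2$. For a fixed $G$, the ratio $\psi_G(x_u,y_u)/\psi_F(x_u,y_u)$ thus has conditional mean $1-\frac12\sum_y(\psi_G-\psi_F)^2(x_u,y)$. It follows that
$$\exp\left(\tfrac12\|\psi_G-\psi_F\|_B^2\right)\prod_u\frac{\psi_G(x_u,y_u)}{\psi_F(x_u,y_u)}$$
is a nonnegative supermartingale starting at 1. There are at most $N^2$ cells. By the maximal inequality and a union bound, with probability at least $1-N^{-2}$ these processes stay below $e^{C\ell^3}$ for all cells and all members of their nets.

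Now take for $G$ a member of the net that approximates $\hat G_B$. Since $\psi\ge N^{-2}$ and $\hat G_B$ maximizes the likelihood, the product above is at least $e^{-1}$. So $\|\psi_G-\psi_F\|_B^2\le C\ell^3$. Also $\|\psi_G-\psi_{\hat G_B}\|_B\le1$, and the lemma follows. ∎

### 3.2. The Strategy and Its Risk

• **The optimistic empirical Bayes strategy:** Each session is divided into phases. At the start of a phase, choose a regular $G$ that minimizes $V_n(G)$ subject to $\operatorname{dist}(G)\le\beta$. If there is none, choose the uniform prior. Set aside all arms used so far, and follow the $T$-censored Bayes strategy for $G$, with horizon equal to the number of trials left in the session. The phase ends when the session ends, or after the first trial that leaves $\operatorname{dist}(G)>5\beta$. In the latter case we say that $G$ is *rejected*.

Favouring models that promise a low cost goes back to Kumar and Becker (1982). The next lemma uses the determinant argument from linear bandits (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013).

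Let $G_j$ be the prior of phase $j$, and let $e_{j,B}$ be the increase of $\|\psi_{G_j}-\psi_F\|_B^2$ during that phase.

**Lemma 5.** *Let $F$ be regular. On $\mathcal E$, we have $V_n(G_j)\le V_n(F)$ for all $j$, and $\sum_je_{j,B}\le C\ell^6$ for every cell $B$. Moreover, there are at most $C\ell^6\sqrt T$ rejections.*

*Proof.* On $\mathcal E$ the prior $F$ always satisfies the constraint, which gives the first claim. By the triangle inequality, $\|\psi_{G_j}-\psi_F\|_B$ is at most $2\beta$ at the start of phase $j$, and at most $6\beta$ before each of its trials. One trial adds at most 2 to the square, so $e_{j,B}\le38\beta^2$.

Fix $B$. On $\Phi_B$ define the positive definite quadratic forms
$$Q_j(\phi)=\|\phi\|_B^2+N^{-2}\sum_{x\in B,\,y\in\{0,1\}}\phi(x,y)^2,$$
where the first term is evaluated at the end of phase $j$ and is zero for $j=0$. These forms increase with $j$, and $Q_j\le(1+N^3)Q_0$. Therefore
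$$\sum_j\log\frac{\det Q_j}{\det Q_{j-1}}\le\dim(\Phi_B)\log(1+N^3)\le C\ell^3. \tag{13}$$

Choose $\phi_j\in\Phi_B$ within $2N^{-4}$ of $\psi_{G_j}-\psi_F$, and put $d_j=Q_j(\phi_j)-Q_{j-1}(\phi_j)$. Since $|B|\le n^2$, the bounds above give
$$Q_{j-1}(\phi_j)\le C\beta^2,\qquad d_j\le C\beta^2,\qquad e_{j,B}\le2d_j+CN^{-7}.$$
All eigenvalues of $Q_j$ relative to $Q_{j-1}$ are at least one. Their product is thus at least the largest of them, and so
$$\frac{\det Q_j}{\det Q_{j-1}}\ge1+\frac{d_j}{C\beta^2}.$$
Because $d_j\le C\beta^2$, this gives $d_j\le C\beta^2\log(\det Q_j/\det Q_{j-1})$. By (13), $\sum_je_{j,B}\le C\beta^2\ell^3\le C\ell^6$.

When $G_j$ is rejected, some cell has $\|\psi_{G_j}-\psi_F\|_B>4\beta$, and hence $e_{j,B}\ge12\beta^2$. Each cell can therefore account for at most $C\ell^3$ rejections. The last claim follows from (11). ∎

**Theorem 2.** *For all $n,M\ge1$ and every distribution $F$ on $[0,1]$, the optimistic empirical Bayes strategy satisfies*
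$$L(F)\le MV_n(F)+C\ell^{13}\sqrt M\,(1+V_n(F)).$$

*Proof.* Replace $F$ by $(1-N^{-2})F+N^{-2}\,\mathrm{Uniform}(0,1)$. At most $nM$ arms are opened. By coupling them, we see that $L(F)$ and $MV_n(F)$ each change by at most $(nM)^2N^{-2}\le1$. We may thus assume that $F$ is regular. Put $v=1+V_n(F)$.

Define $\kappa_u$ at each trial as in Section 2, using the prior of the current phase. On $\mathcal E$, Lemma 5 and (2) show that the $\kappa_u$ in any one cell sum to at most $C\ell^7$. By (11),
$$\sum_u\kappa_u1\{f_u<k\}\le C\ell^{10}\sqrt k\qquad(k\ge1).$$
We use this once with $k=T$, and once summed over $k=1,2,4,\dots$ with weights $2/k$. Off $\mathcal E$ we still have $\kappa_u\le4\ell$, and the number $P$ of phases is at most $N$. Lemmas 4 and 5 therefore give
$$E\sum_u\kappa_u\le C\ell^{11}\sqrt M,\qquad E\sum_u\frac{\kappa_u}{1+f_u}\le C\ell^{10},\qquad EP\le M+C\ell^7\sqrt M . \tag{14}$$

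Phases with $V_n(G_j)>V_n(F)$ occur only off $\mathcal E$, so they contribute at most one expected failure in total. Every other phase starts with new arms and ends at a stopping time of its censored history. Theorem 1 applies to it, conditionally on the past. Summing over phases and using the Cauchy–Schwarz inequality, we get
$$L(F)\le1+V_n(F)\,EP+Cv\left\{\frac{EP}{\sqrt M}+\ell\Big(EP\cdot E\sum_u\frac{\kappa_u}{1+f_u}\Big)^{1/2}+\ell^2\,E\sum_u\kappa_u\right\}.$$
Substituting (14) proves the theorem. ∎

**Remark 2:** The weights $1/(1+f_u)$ are what produce the rate. With $\sqrt I$ in place of $\sqrt{I_*}$ in Theorem 1, the same computation would give $M^{3/4}$ in place of $\sqrt M$.

**Example 1:** For the uniform prior, $V_n(F)\sim\sqrt{2n}$ (Bonald and Proutière, 2013). The excess per session is then at most of order $\sqrt{n/M}$, up to logarithms, although the strategy is told nothing about the form of $F$.

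The method also covers sessions with a fixed number $K$ of arms, drawn independently from $F$. Let $V_{n,K}(F)$ be the corresponding Bayes risk.

**Theorem 3.** *For all $n,M,K\ge1$ there is a strategy for the $K$-armed problem such that, for every $F$,*
$$L(F)\le MV_{n,K}(F)+C\ell^{13}n\sqrt M .$$
*The constant does not depend on $K$.*

*Proof.* The infinite supply of arms was used only in (3) and to start a new phase after a rejection. Replace (3) by $0\le W^k\le n$. Lemma 2 and Theorem 1 then hold for horizon $n$, with $V_{n,K}$ in place of $V_n$ and with $v=n$.

Use $V_{n,K}$ in the strategy. After a rejection, finish the session with any fixed arm and record nothing. There are now $M$ phases, and each rejection costs at most $n$ additional failures. Lemmas 3–5 and the summation in Theorem 2 are unchanged. ∎

## 4. Performance Assessment

We assess Theorem 2 by a lower bound for all strategies, including randomized ones. It uses two nearby priors that call for different classical strategies.

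Given $v$ and $\varepsilon$, let $F_\pm$ have three atoms:

- mass $\alpha_\pm=(1\pm\varepsilon)/v$ at $q=0$ (*perfect* arms);
- mass $\gamma=20/v$ at $q=\mu$, where $\mu=v/n$;
- the remaining mass at $q=1$ (*useless* arms).

**Lemma 6.** *There is an absolute constant $c_1>0$ such that the following holds whenever $0<\varepsilon\le1/10$, $v>0$ and $1/v+v/n\le c_1\varepsilon$.*

*(a) $v/2\le V_n(F_\pm)\le2v$.*

*(b) Consider an almost surely finite experiment that includes a session of $n$ trials on new arms. Suppose that its total expected number of failures under $F_-$ is at most $c_1v/\varepsilon^2$. Let $\Delta_\pm$ be the expected number of failures in that session under $F_\pm$, minus $V_n(F_\pm)$. Then $\Delta_++\Delta_-\ge\varepsilon v/4$.*

*Proof.* For small $c_1$, we have $\mu\le1/2$, and useless arms have probability at least $1/2$.

Under $F_+$, use the 1-failure strategy, which changes to a new arm after every failure. This gives $V_n(F_+)\le1/\alpha_+$. Under $F_-$, use the non-recalling 1-run strategy, which keeps the first arm whose first trial is a success. Each new arm is kept with probability $p=\alpha_-+\gamma(1-\mu)\ge10/v$. Hence
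$$V_n(F_-)\le\frac{1+v\gamma(1-\mu)}p=v+\frac\varepsilon p\le v+\frac{\varepsilon v}{10}.$$

Now take any strategy and either prior. Let $Z$ count the arms opened in the session up to and including the first perfect one, or all arms opened if none is perfect. Let $U$ of these be useless, and let $\Pi$ be the probability that a perfect arm is opened. Wald's identity gives $\Pi=\alpha\,EZ$ and $EU=(1-\alpha-\gamma)EZ$.

The sum of the failure probabilities over the $n$ trials is always at least $U$. If no perfect arm is opened, it is at least $U+\mu(n-U)$. So the expected number of failures is at least
$$(1-\mu)EU+v(1-\Pi)\ge v+\Pi\,(1/\alpha-v)-Cc_1\varepsilon v. \tag{15}$$
Together with the two upper bounds, this proves (a). Both $v-1/\alpha_+$ and $1/\alpha_--v$ are at least $\varepsilon v/2$, so (15) also gives
$$\Delta_++\Delta_-\ge\frac{\varepsilon v}2(1-\Pi_++\Pi_-)-\frac{\varepsilon v}{10}-Cc_1\varepsilon v. \tag{16}$$

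Add the types of the opened arms to the history of the whole experiment. By the chain rule, the divergence between its laws under $F_-$ and $F_+$ is the expected number of opened arms under $F_-$ times $\mathrm{KL}(F_-,F_+)$. The first factor is at most $2c_1v/\varepsilon^2$, because every useless arm produces a failure. The second is at most $\chi^2(F_-,F_+)\le C\varepsilon^2/v$. For small $c_1$, Pinsker's inequality gives $|\Pi_+-\Pi_-|\le1/4$, and (b) follows from (16). ∎

**Theorem 4.** *There are absolute constants $c,c'>0$ and $n_0$ with the following properties.*

*(a) If $\sqrt M/c\le v\le cn/\sqrt M$, then for every strategy there is a three-point prior $F$ with $v/2\le V_n(F)\le2v$ and*
$$L(F)-MV_n(F)\ge c\sqrt M\,(1+V_n(F)).$$

*(b) If $n\ge n_0$ and $M\le n$, then*
$$c'\sqrt M\ \le\ \inf_{\text{strategies}}\ \sup_F\ \frac{L(F)-MV_n(F)}{1+V_n(F)}\ \le\ C\sqrt M\log^{13}(3nM).$$

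*Proof.* Let $c_2=\min(1/10,\sqrt{c_1/3})$ and $\varepsilon=c_2/\sqrt M$. For small $c$, the conditions on $v$ and $\varepsilon$ in Lemma 6 hold.

If $L(F_-)>3Mv$, the excess under $F_-$ is at least $Mv$. Otherwise Lemma 6(b) applies to each session, so the total excess under one of $F_\pm$ is at least $M\varepsilon v/8$. Since $1+V_n(F_\pm)\le3v$, this proves (a).

For the lower bound in (b), take $v=\sqrt n$ when $M\le c^2n$. When $c^2n<M\le n$, apply (a) to the first $\lfloor c^2n\rfloor$ sessions. Every later session has nonnegative expected excess, because the earlier data are independent of its arms. The upper bound is Theorem 2. ∎

These results also determine, up to logarithms, the worst-case cost of a separate learning stage, as in the two-stage design of Hung (2012). Call a pilot experiment *$\varepsilon$-accurate* if it outputs an $n$-trial strategy whose expected number of failures on new arms, averaged over the pilot, is at most $V_n(F)+\varepsilon(1+V_n(F))$ for every $F$.

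**Corollary 1.** *For $0<\varepsilon<1$, there is an $\varepsilon$-accurate pilot whose expected number of failures is at most*
$$C\varepsilon^{-2}(1+V_n(F))\log^{26}(3n/\varepsilon)$$
*for every $F$. If $C/\sqrt n\le\varepsilon\le c$, then every $\varepsilon$-accurate pilot incurs at least $c\varepsilon^{-2}V_n(F)$ expected failures for some $F$ with $\sqrt n/2\le V_n(F)\le2\sqrt n$.*

*Proof.* Run the strategy of Theorem 2 for $M=\lceil C\varepsilon^{-2}\log^{26}(3n/\varepsilon)\rceil$ sessions. Choose one session uniformly at random, and output the rule used in it, with the data of the earlier sessions held fixed. Its expected number of failures is $L(F)/M$, which gives the first claim.

For the second, apply Lemma 6 with $v=\sqrt n$ and with $30\varepsilon$ in place of $\varepsilon$, to the pilot followed by one session. Accuracy gives $\Delta_++\Delta_-\le6\varepsilon v<30\varepsilon v/4$. The whole experiment must therefore have more than $c_1v/(30\varepsilon)^2$ expected failures under $F_-$. The final session accounts for at most $3v$ of them. ∎

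## 5. Concluding Remarks

Repeated play makes it possible to approach the exact finite-horizon Bayes risk without any assumption on the prior. Measured against $1+V_n(F)$, the excess per session is at most of order $M^{-1/2}$, and the horizon enters only through logarithms. Theorem 4 with $M=1$ shows that a single session cannot make this relative excess vanish uniformly in $F$, however long the session is.

Several questions remain open. The logarithmic exponent and the constants have not been optimized, so the bounds describe rates rather than practical sample sizes. We have not proved a matching lower bound for $M>n$, or for the finite-armed bound of Theorem 3. Finally, the strategy requires dynamic programming and an optimization over priors, and we do not know whether (1) can be attained in polynomial time.
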